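\documentclass[reqno]{article}
\usepackage{amssymb,amsmath}

\def\Og{\mathcal{O}}
\def\Om{\Omega}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\Du{\mathcal{D}}
\def\Ec{\mathcal{E}}
\def\Hc{\mathcal{H}}
\def\Kc{\mathcal{K}}
\def\Nc{\mathcal{N}}
\def\Rc{\mathcal{R}}
\def\Tc{\mathcal{T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Fin}{\hfill$\Box$\medskip}
\newcommand{\Pf}{\noindent{\sc Proof:} }

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{Global null controllability for some parabolic-elliptic systems with nonlinear couplings and power-like reaction terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study semilinear systems formed by a heat equation and a coercive elliptic equation. There is one control, supported in an arbitrary open set, and it may act on either equation. For globally Lipschitz nonlinearities depending on both unknowns, we prove null controllability at any time, provided the coupling that transmits the control is strongly monotone. Suppose also that the couplings are asymptotically linear in the elliptic unknown, with non-zero slope in the heat equation. Then all bounded initial states can still be driven to zero at any time after adding a reaction term $\pm|y|^{p-1}y$ with any $p>1$; in dimension one, we need an upper bound for the slope in the elliptic equation. The same is true for odd superquadratic absorption terms of arbitrary growth. Thus, the elliptic coupling removes the logarithmic growth barrier of the scalar heat equation with absorption.
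\end{abstract}

\noindent{\bf Mathematics Subject Classification 2020:} 93B05, 93C20, 35K58, 35M33.

\noindent{\bf Keywords:} Null controllability, parabolic-elliptic systems, superlinear reaction, Carleman inequalities, saturation.

\section{Introduction and main results}\label{S1}

In what follows, $\Om\subset\R^N$ ($N\ge1$) is a bounded connected open set with $C^2$ boundary $\Gamma$, and $\Og\subset\Om$ is any non-empty open set. For $T>0$, we write $Q=\Om\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. The symbols $(\cdot\,,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Om)$, and $\|\cdot\|_\infty$ is the supremum norm, in space or in space and time. We denote by $X$ the Banach space of continuous functions on $\overline\Om$ that vanish on $\Gamma$, and by $\mu_1$ the lowest Dirichlet eigenvalue of $-\Delta$. The value of the constant $C$ may change from line to line.

We deal with the systems
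\begin{equation}\label{sysP}
\left\{\begin{array}{l}
y_t-\Delta y=F(y,z)+v1_\Og\ \text{ in } Q,\\
-\Delta z=f(y,z)\ \text{ in } Q,\\
y=z=0\ \text{ on }\Sigma,\qquad y(\cdot\,,0)=y^0\ \text{ in }\Om
\end{array}\right.
\end{equation}
and
\begin{equation}\label{sysE}
\left\{\begin{array}{l}
y_t-\Delta y=F(y,z)\ \text{ in } Q,\\
-\Delta z=f(y,z)+w1_\Og\ \text{ in } Q,\\
y=z=0\ \text{ on }\Sigma,\qquad y(\cdot\,,0)=y^0\ \text{ in }\Om.
\end{array}\right.
\end{equation}
The following is assumed everywhere:
\begin{equation}\label{std}
\left\{\begin{array}{l}
F(y,z)=F_0(y)+F_1(y,z),\ \text{ with $F_0$ locally Lipschitz},\\
\text{$F_1$ and $f$ are globally Lipschitz on $\R^2$},\\
F_0(0)=F_1(0,0)=f(0,0)=0,\qquad \partial_zf\le\mu<\mu_1\ \text{ a.e.}
\end{array}\right.
\end{equation}

A control is called {\it admissible} on $[0,T]$ if it belongs to $L^\infty(Q)\cap C^0([0,T];L^2(\Om))$ and vanishes for $x\notin\Og$, for $t=0$ and for $t=T$. For such a control and for $y^0\in L^\infty(\Om)$, each system has a unique maximal solution, which may blow up; see Appendix~A. We say that the system is {\it null-controllable} at time $T$ if, for every $y^0\in L^\infty(\Om)$, there is an admissible control whose solution is defined and bounded on $[0,T]$ and satisfies
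$$
y,z\in C^0([0,T];L^2(\Om)),\qquad y(\cdot\,,T)=z(\cdot\,,T)=0 .
$$

These systems were studied by Fern\'andez-Cara, Limaco and de Menezes \cite{FLM}, for $F=F_0(y)+bz$ with $F_0$ globally Lipschitz. They obtained null controls in $L^2$, for data in $L^2(\Om)$, in two cases: for \eqref{sysP} with $f=cy+dz$ and $c\neq0$, and for \eqref{sysE} with $f=f_0(y)+dz$ and $b\ne0$. Later work treats fast diffusion limits \cite{CGP,HL}, systems of three equations \cite{FLM2}, and nonlocal or chemotactic terms \cite{Bapu,BH,PL}. To our knowledge, the available null controllability results for parabolic-elliptic systems with power-like terms require small initial data.

For the scalar equation $y_t-\Delta y=F_0(y)+v1_\Og$, a growth restriction is really needed. Fern\'andez-Cara and Zuazua \cite{FCZ} proved global null controllability for growth $o(|s|\log^{3/2}|s|)$. For $F_0(s)=\beta s\log^q(2+|s|)$, the range was recently extended to $q<2$ by Le Balc'h \cite{LB} and to $q=2$ by Chorfi, Et-tahri and Maniar \cite{CEM}. If $\Om\setminus\overline\Og\neq\emptyset$, global null controllability in small time is false for $\beta<0$ and $q>2$, and also for $F_0(s)=-s^3$; see \cite{AT,CEM,FI}. For a cubic source term in dimension one, a positive result is due to L\"u and Wang \cite{LW}.

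We improve both theorems of \cite{FLM} in two directions. First, $F$ and $f$ may be nonlinear in both variables. Secondly, $F_0$ may grow far beyond the logarithmic threshold, in any dimension.

For the second purpose, we will ask that the following limits exist:
\begin{equation}\label{asym}
\lim_{|z|\to\infty}\frac{F_1(0,z)}{z}=b\neq0,\qquad \lim_{|z|\to\infty}\frac{f(0,z)}{z}=d .
\end{equation}
Notice that $d\le\mu<\mu_1$. We consider three alternative hypotheses:

\begin{itemize}
\item[(H1)] $F_0'(s)=o(\log^{3/2}|s|)$ as $|s|\to\infty$.

\item[(H2)] \eqref{asym} holds, with $d\le\mu_1/4$ if $N=1$, and
$$
\lim_{|s|\to\infty}\frac{F_0(s)}{s\log|s|}\in\{+\infty,-\infty\},\qquad
\lim_{|s|\to\infty}\frac{\log|F_0(s)|}{\log|s|}=p\in[1,\infty).
$$

\item[(H3)] \eqref{asym} holds, $F_0$ is odd and $F_0(s)/s^2\to-\infty$ as $s\to+\infty$.
\end{itemize}

Our main results read as follows.

\begin{theorem}\label{T1}
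Assume that, for some $c_0>0$,
\begin{equation}\label{cP}
\partial_yf\ge c_0\ \text{ a.e.}\qquad\text{or}\qquad\partial_yf\le-c_0\ \text{ a.e.}
\end{equation}
Under any one of {\rm(H1)}, {\rm(H2)}, {\rm(H3)}, system \eqref{sysP} is null-controllable at every time $T>0$. If $F_0$ is globally Lipschitz, all $y^0\in L^2(\Om)$ can be driven to zero, by admissible controls with
$$
\|v\|_\infty\le e^{C(1+1/T)}\|y^0\|,
$$
where $C$ is independent of $T$ and $y^0$.
\end{theorem}

\begin{theorem}\label{T2}
Assume that, for some $c_0>0$,
\begin{equation}\label{cE}
\partial_zF\ge c_0\ \text{ a.e.}\qquad\text{or}\qquad\partial_zF\le-c_0\ \text{ a.e.}
\end{equation}
Under any one of {\rm(H1)}, {\rm(H2)}, {\rm(H3)}, system \eqref{sysE} is null-controllable at every time $T>0$. If $F_0$ is globally Lipschitz, all $y^0\in L^2(\Om)$ can be driven to zero, by admissible controls with $\|w\|_\infty\le e^{C(1+1/T)}\|y^0\|$.
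\end{theorem}

\begin{theorem}\label{T3}
Assume {\rm(H2)} and \eqref{cP} (resp.\ \eqref{cE}). For all $T>0$, $y^0\in L^\infty(\Om)$, $y^1\in X$ and $\eps>0$, there is an admissible control such that the solution to \eqref{sysP} (resp.\ \eqref{sysE}) is bounded on $[0,T]$ and $\|y(\cdot\,,T)-y^1\|_\infty<\eps$.
\end{theorem}

The two theorems of \cite{FLM} are particular cases of the last assertions in Theorems \ref{T1} and \ref{T2}. The conditions on $F_0$ in (H1) and (H2) together cover all polynomials of odd degree that vanish at $0$, and all the functions
$$
\beta|s|^{p-1}s\,\log^q(2+|s|),\qquad \beta\in\R,\quad p\ge1,\quad q\ge0 .
$$
Those in (H3) cover, for instance, $-\sinh s$ and $-se^{s^2}$. As an example, the system
$$
y_t-\Delta y=\pm y^3+bz+v1_\Og,\qquad-\Delta z=y
$$
is null-controllable at any time, in any dimension and with either sign, for every $b\ne0$. With the minus sign, this is false for $b=0$. Further examples that explain the hypotheses are given in Section \ref{S6}. We do not treat even terms like $y^2$ or sources like $+\sinh y$, and we give no estimate of the cost under (H2) or (H3).

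The proofs have two parts. For Lipschitz nonlinearities, the linearized system has coefficients that are only bounded, whereas the Carleman estimate used in \cite{FLM} for \eqref{sysP} requires differentiating the adjoint elliptic equation in time. We therefore do not linearize. We first solve a problem with two controls by a contraction argument in weighted spaces, in the spirit of \cite{ELM}, after cutting off the free solution as in \cite{LB}. The elliptic control is built as a feedback, and so inherits some time regularity from $y$. One control is then removed, up to a small error, by a nonlinear variant of the fictitious control method \cite{CL,GP}. A time iteration of Lebeau--Robbiano type \cite{LR,Mi} eliminates the error.

For large data, the key fact is that the elliptic equation carries the action of the control instantaneously to the whole of $\Om$. This makes it possible to add to $y$, in a very short time, any function $(-\Delta-d)^{-1}w$ with $w\in C_c^\infty(\Og)$. Fast oscillations in these directions generate new directions through $F_0$. This saturation principle is due to Jurdjevic and Kupka \cite{JK} and to Agrachev and Sarychev \cite{AS}. It was applied in \cite{BDP,GHM,Ne} to parabolic equations with a polynomial leading term and finite-dimensional forces, and \cite{BDP} uses a Stone--Weierstrass type argument, as we do. Here the control is localized and $F_0$ need not be asymptotically homogeneous.

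The plan is the following. Section \ref{S2} contains the linear tools. Lipschitz nonlinearities are treated in Section \ref{S3}, and the saturation argument is given in Section \ref{S4}. The main theorems are proved in Section \ref{S5}. Section \ref{S6} is devoted to counterexamples, and Section \ref{S7} (Appendix A) to well-posedness.

\section{Some Carleman estimates and their consequences}\label{S2}

We fix non-empty open sets $\Og_0\Subset\Og_1\Subset\Og$. For $0<\tau\le1$ and $s>0$, we put $Q_\tau=\Om\times(0,\tau)$ and
$$
\sigma(t)=\frac{s}{t(\tau-t)},\qquad Y_\tau=H^1(0,\tau;L^2(\Om))\cap L^2(0,\tau;H^2(\Om)\cap H^1_0(\Om)).
$$
The norm of $L^2(Q_\tau)$ is written $\|\cdot\|_2$. We denote by $S(t)$ the Dirichlet heat semigroup and we set $\Du g(t)=\int_0^tS(t-t')g(t')\,dt'$.

The next result is the Carleman inequality of Fursikov and Imanuvilov \cite{FI}, with the second large parameter frozen. For the dependence on $\tau$, see \cite[Lemma~1.3]{FG}.

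\begin{lemma}\label{Lcarl}
There exist a function $\eta\in C^0(\overline\Om)$ with $\min\eta>0$ and constants $s_0$, $C$, depending only on $\Om$ and $\Og_0$, such that
\begin{equation}\label{carlP}
\|\sigma^{3/2}e^{-\sigma\eta}\varphi\|_2^2\le C\left(\|e^{-\sigma\eta}(\varphi_t+\Delta\varphi)\|_2^2+\|\sigma^{3/2}e^{-\sigma\eta}\varphi1_{\Og_0}\|_2^2\right)
\end{equation}
for all $0<\tau\le1$, $s\ge s_0\tau$ and $\varphi\in Y_\tau$.
\end{lemma}

It implies that, for some $n_0$, all integers $n\ge n_0$ and all $\psi\in H^2(\Om)\cap H_0^1(\Om)$,
\begin{equation}\label{carlE}
n^3\|e^{-n\eta}\psi\|^2\le C\left(\|e^{-n\eta}\Delta\psi\|^2+n^3\|e^{-n\eta}\psi1_{\Og_0}\|^2\right).
\end{equation}
Indeed, take $\tau=1$, $s=n/4$ and $\varphi=\theta(4\sqrt n\,(t-1/2))\psi(x)$, with $0\not\equiv\theta\in C_c^\infty(-1,1)$. On the support of $\varphi$ we have $n\le\sigma\le n+1$. We get \eqref{carlE} with the additional term $Cn\|e^{-n\eta}\psi\|^2$ on the right, which is absorbed for large $n$.

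\begin{proposition}\label{Plin}
{\rm(i)} Let $s\ge s_0\tau$. There are linear maps $U$ and $V$, defined for $e^{\sigma\eta}g\in L^2(Q_\tau)$, such that $Vg=0$ for $x\notin\Og_0$, $Ug=\Du(g+Vg)$, $Ug(\tau)=0$ and
$$
\|e^{\sigma\eta}Ug\|_2+\|\sigma^{-3/2}e^{\sigma\eta}Vg\|_2\le C\|\sigma^{-3/2}e^{\sigma\eta}g\|_2 .
$$
{\rm(ii)} Let $n\ge n_0$. There are linear maps $P_n$ and $W_n$ on $L^2(\Om)$ such that $W_ng=0$ outside $\Og_0$, $P_ng\in H^2(\Om)\cap H^1_0(\Om)$, $-\Delta P_ng=g+W_ng$ and
$$
n^{3/2}\|e^{n\eta}P_ng\|+\|e^{n\eta}W_ng\|\le C\|e^{n\eta}g\| .
$$
In both cases, $C$ depends only on $\Om$ and $\Og_0$.
\end{proposition}

\Pf For $\varphi\in Y_\tau$, set
$$
L\varphi=\left(-e^{-\sigma\eta}(\varphi_t+\Delta\varphi),\ \sigma^{3/2}e^{-\sigma\eta}\varphi1_{\Og_0}\right)\in L^2(Q_\tau)^2 .
$$
By \eqref{carlP}, the linear form $L\varphi\mapsto\iint g\varphi$ is well defined, with norm at most $C\|\sigma^{-3/2}e^{\sigma\eta}g\|_2$. Let $(a_1,a_2)$ be its Riesz representative in the closure of the range of $L$. Put $Ug=e^{-\sigma\eta}a_1$ and $Vg=-\sigma^{3/2}e^{-\sigma\eta}a_2$. Then the estimate holds, and
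$$
\iint_{Q_\tau}Ug\,(-\varphi_t-\Delta\varphi)=\iint_{Q_\tau}(g+Vg)\varphi\qquad\forall\varphi\in Y_\tau .
$$
Test functions with $\varphi(\tau)=0$ give $Ug=\Du(g+Vg)$. General ones then give $Ug(\tau)=0$. Part (ii) follows in the same way from \eqref{carlE}, with $L\psi=(-e^{-n\eta}\Delta\psi,\,n^{3/2}e^{-n\eta}\psi1_{\Og_0})$.
\Fin

\section{The null controllability of the Lipschitz systems}\label{S3}

In the next two propositions, we assume that
\begin{equation}\label{lip}
0<\tau\le1\quad\text{and}\quad |F_0(s)-F_0(s')|\le\tau^{-3/2}|s-s'|\quad\forall s,s'\in\R .
\end{equation}
This condition is preserved when $\tau$ decreases. The constants in this section depend only on $\Om$, $\Og$, $\mu$, $c_0$ and the Lipschitz constants of $F_1$ and $f$. In particular, they do not depend on $\tau$ or $F_0$. Negative powers of $\tau$ will be absorbed in factors $e^{C/\tau}$.

We begin with the system with two controls
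\begin{equation}\label{sys2}
\left\{\begin{array}{l}
y_t-\Delta y=F(y,z)+v,\qquad-\Delta z=f(y,z)+w\quad\text{in }Q_\tau,\\
y=z=0\ \text{ on }\Gamma\times(0,\tau),\qquad y(\cdot\,,0)=y^0 .
\end{array}\right.
\end{equation}
As in Appendix A, the solution to the elliptic equation is written $z=Z(y,w)$.

\begin{proposition}\label{Ptwo}
There exists $K$ with the following property. If \eqref{lip} holds, $R\ge1/\tau$ and $\|y^0\|_{H^1_0}\le1$, there are $v,w\in C_c^\infty(\Og_1\times(e^{-KR},\tau-e^{-KR}))$ such that the solution to \eqref{sys2} satisfies
$$
\|v\|_{C^1}+\|w\|_{C^1}\le e^{KR},\qquad\|y(\tau)\|\le e^{-R}.
$$
\end{proposition}

\Pf {\sc Step 1: Exact controls.}
Let $\hat y$ be the solution for $v=w=0$. By Lemma \ref{LA2} and parabolic regularity, $\|\hat y\|_{Y_\tau}\le e^{C/\tau}$. Take a smooth $\chi:[0,\tau]\to[0,1]$, equal to $1$ on $[0,\tau/3]$ and to $0$ on $[2\tau/3,\tau]$, with $|\chi'|\le C/\tau$. Set
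$$
\bar y=\chi\hat y,\qquad\bar z=Z(\bar y,0),\qquad r=F(\bar y,\bar z)-\bar y_t+\Delta\bar y .
$$
Then $r=0$ for $t\notin[\tau/3,2\tau/3]$ and $\|r\|_2\le e^{C/\tau}$.

Let $s=s_1\tau$, where $s_1\ge\max(1,s_0,n_0)$, and let $n(t)$ be the integer part of $\sigma(t)$. Thus $\sigma(t)\ge n(t)\ge2s_1/\tau$, and the weights $e^{\sigma\eta}$ and $e^{n(t)\eta}$ are comparable. For $(u,\zeta)$ with $e^{\sigma\eta}(u,\zeta)\in L^2(Q_\tau)^2$, put
$$
g_1=F(\bar y+u,\bar z+\zeta)-F(\bar y,\bar z)+r,\qquad g_2=f(\bar y+u,\bar z+\zeta)-f(\bar y,\bar z).
$$
By Proposition \ref{Plin}, the map
$$
(u,\zeta)\mapsto\big(Ug_1,\ t\mapsto P_{n(t)}g_2(t)\big)
$$
sends this weighted space into itself. Its Lipschitz constant is at most $C(s_1/\tau)^{-3/2}\tau^{-3/2}=Cs_1^{-3/2}$. We fix $s_1$ so large that this is at most $1/2$ and that the absorption in Step 2 is valid.

Let $(u,\zeta)$ be the fixed point. Then
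$$
y=\bar y+u,\qquad z=\bar z+\zeta,\qquad v=Vg_1,\qquad w(t)=W_{n(t)}g_2(t)
$$
solve \eqref{sys2}, and $y(\tau)=0$. Since $\sigma\le C/\tau$ on the support of $r$, we obtain, with $\kappa=\frac12\min\eta$,
\begin{equation}\label{west}
\|e^{\kappa\sigma}v\|_2+\|e^{\kappa\sigma}w\|_2+\|y\|_{Y_\tau}\le e^{C/\tau}.
\end{equation}

\noindent{\sc Step 2: Regularity of $w$ in time.}
By \eqref{west} and Lemma \ref{LA1}, the functions $y$, $\bar y$ and $\bar z$ are bounded by $e^{C/\tau}$ in $C^{1/2}([0,\tau];L^2(\Om))$. Let $t,t'$ lie outside a suitable null set, with $n(t)=n(t')=n$. As $n\ge1/\tau$, the definition of $g_2$ gives
$$
\|e^{n\eta}(g_2(t)-g_2(t'))\|\le \|\partial_zf\|_\infty\|e^{n\eta}(\zeta(t)-\zeta(t'))\|+e^{Cn}|t-t'|^{1/2}.
$$
Now $\zeta(t)-\zeta(t')=P_n(g_2(t)-g_2(t'))$. Hence the first term on the right is at most $Cn^{-3/2}$ times the left side, with $C$ independent of $s_1$, and it can be absorbed. The same argument applies to $g_2(t)$ itself, since $|g_2|\le C(|u|+|\zeta|)$. Therefore
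\begin{equation}\label{hold}
\|w(t)\|\le e^{Cn},\qquad\|w(t)-w(t')\|\le e^{Cn}|t-t'|^{1/2}.
\end{equation}

\noindent{\sc Step 3: Truncation and smoothing.}
Let $m\ge R$ be an integer and let $J=\{t:\sigma(t)<m\}$. Notice that $J\subset(1/m,\tau-1/m)$. Put $v^*=v1_J$ and $w^*=w1_J$, extended by zero to $\R^{N+1}$. From \eqref{west},
$$
\|v-v^*\|_2+\|w-w^*\|_2\le e^{C/\tau-\kappa m}.
$$
The set $J$ is a union of at most $2m$ intervals on which $n(t)$ is constant. So \eqref{hold} yields
$$
\|w^*(\cdot\,,\cdot-h)-w^*\|_2\le e^{Cm}|h|^{1/2}\qquad\text{for }|h|<1/m .
$$
Since $\|\partial_t\Du v^*\|_{L^2(\R;L^2(\Om))}\le\|v^*\|_2$, the same time translation of $v^*$ changes $\Du v^*$ by at most $|h|^{1/2}\|v^*\|_2$ in $C^0([0,\tau];L^2(\Om))$.

A small translation by $\xi\in\R^N$ changes $v^*$ and $w^*$ by at most $e^{C/\tau}|\xi|$ in $L^2(0,\tau;H^{-1}(\Om))$. Moreover, $\Du$ is bounded from this space into $C^0([0,\tau];L^2(\Om))$.

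Let $v^\delta$ and $w^\delta$ be the space-time mollifications of $v^*$ and $w^*$ at a scale $\delta$ smaller than $1/(2m)$ and than $\dist(\Og_0,\partial\Og_1)$. Averaging the previous bounds, we find that
$$
\sup_t\|\Du(v^*-v^\delta)(t)\|+\|w^*-w^\delta\|_{L^2(0,\tau;H^{-1})}\le e^{Cm}\delta^{1/2}.
$$
By Lemma \ref{LA2}, the state $y^\delta$ associated with $(v^\delta,w^\delta)$ satisfies
$$
\|y^\delta(\tau)\|\le e^{C/\tau-\kappa m}+e^{Cm}\delta^{1/2}.
$$
We choose $m=\lceil K_1R\rceil$ and then $\delta=e^{-K_2m}$, with large constants $K_1$ and $K_2$. The right side is then at most $e^{-R}$. The $C^1$ norms of $v^\delta$ and $w^\delta$ are at most $e^{C/\tau}\delta^{-(N+3)/2}\le e^{CR}$, and their supports are as required.
\Fin

We now remove one of the controls.

\begin{proposition}\label{Pone}
Assume \eqref{cP} (resp.\ \eqref{cE}). There exists $K\ge1$ with the following property. If \eqref{lip} holds and $y^0\in L^2(\Om)$, there is an admissible control on $[0,\tau]$, bounded by $e^{K/\tau}\|y^0\|$, such that the solution to \eqref{sysP} (resp.\ \eqref{sysE}) satisfies
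$$
\|y(\tau)\|\le e^{-1/\tau}\|y^0\| .
$$
\end{proposition}

\Pf Without control, Lemma \ref{LA2} and parabolic smoothing give $\|y(\tau/2)\|_{H_0^1}\le e^{C_1/\tau}\|y^0\|$. The hypotheses are invariant when $F_0,F_1,f$ are replaced by $a^{-1}F_0(a\,\cdot)$, $a^{-1}F_1(a\,\cdot)$, $a^{-1}f(a\,\cdot)$, with $a>0$. It is therefore enough to prove this claim: if $\|y^0\|_{H^1_0}\le1$ and $R\ge1/\tau$, some admissible control bounded by $e^{CR}$ leads to a final state of norm at most $2e^{-R}$. Indeed, one then applies the claim on $(\tau/2,\tau)$, after rescaling, with $R=(C_1+2)/\tau$.

Let $(y,z,v,w)$ be given by Proposition \ref{Ptwo}. Parabolic regularity, and Lemma \ref{LA1} applied to differences in time, show that
$$
\|y\|_{H^1(Q_\tau)}+\|z\|_{H^1(Q_\tau)}\le e^{CR}.
$$

\noindent{\sc System \eqref{sysP}.}
By \eqref{cP}, the scalar equation
\begin{equation}\label{defk}
f(y+k,z)=f(y,z)+w
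\end{equation}
defines $k$ as a globally Lipschitz function of $(y,z,w)\in\R^3$, which vanishes for $w=0$. The resulting function $k(x,t)$ is supported in the support of $w$, and $\|k\|_{H^1(Q_\tau)}\le e^{CR}$. For $\delta=e^{-K'R}$ with $K'$ large, its mollification satisfies
$$
k^\delta\in C_c^\infty(\Og\times(0,\tau)),\qquad\|k-k^\delta\|_2\le e^{CR}\delta,\qquad\|k^\delta\|_{C^2}\le e^{CR}\delta^{-(N+5)/2}.
$$
Let $(\tilde y,\tilde z)$ be the solution, with Dirichlet conditions, to
\begin{equation}\label{aux}
\tilde y_t-\Delta\tilde y=F(\tilde y,\tilde z)+v,\qquad\tilde z=Z(\tilde y+k^\delta,0),\qquad\tilde y(0)=y^0 .
\end{equation}
By \eqref{defk}, we have $z=Z(y+k,0)$. Thus Lemma \ref{LA1} and Gronwall's lemma give $\|\tilde y(\tau)-y(\tau)\|\le e^{CR}\delta$, with $C$ independent of $K'$. We fix $K'$ so that this is at most $e^{-R}$. The pair $(\tilde y+k^\delta,\tilde z)$ solves \eqref{sysP} with the control
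\begin{equation}\label{newv}
v+k^\delta_t-\Delta k^\delta+F(\tilde y,\tilde z)-F(\tilde y+k^\delta,\tilde z).
\end{equation}
The last difference is bounded pointwise by $C\tau^{-3/2}|k^\delta|$. Hence this control is admissible and bounded by $e^{CR}$, and the claim follows.

\medskip\noindent{\sc System \eqref{sysE}.}
Now we use \eqref{cE} to define $k$ by $F_1(y,z+k)=F_1(y,z)+v$. Then $k$ and $k^\delta$ satisfy the same estimates as before. Let
$$
\tilde y_t-\Delta\tilde y=F(\tilde y,\tilde z+k^\delta),\qquad\tilde z=Z(\tilde y,w),\qquad\tilde y(0)=y^0 .
$$
As $y$ solves this problem with $k$ in place of $k^\delta$, we again have $\|\tilde y(\tau)-y(\tau)\|\le e^{CR}\delta\le e^{-R}$. The pair $(\tilde y,\tilde z+k^\delta)$ solves \eqref{sysE} with the control
$$
w-\Delta k^\delta+f(\tilde y,\tilde z)-f(\tilde y,\tilde z+k^\delta),
$$
which is admissible and bounded by $e^{CR}$.
\Fin

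\begin{theorem}\label{Tlip}
Assume \eqref{cP} (resp.\ \eqref{cE}). Let $0<T\le1$ and let $F_0$ have Lipschitz constant at most $T^{-3/2}$. For each $y^0\in L^2(\Om)$, there is an admissible control, bounded by $e^{C/T}\|y^0\|$, such that the solution to \eqref{sysP} (resp.\ \eqref{sysE}) satisfies $y(T)=z(T)=0$.
\end{theorem}

\Pf Let $K$ be as in Proposition \ref{Pone} and let $q=1+1/(2K)$. We divide $[0,T)$ into consecutive intervals of lengths $\tau_j=T(1-1/q)q^{-j}$, $j\ge0$, and apply that proposition on each of them. With $R_j=1/\tau_j$, we have
$$
R_0=\frac{2K+1}{T},\qquad\sum_{i<j}R_i=2K(R_j-R_0).
$$
So the state at the beginning of the $j$-th interval has norm at most $e^{-2K(R_j-R_0)}\|y^0\|$, and the control on this interval is bounded by
$$
e^{2KR_0-KR_j}\|y^0\|\le e^{KR_0}\|y^0\| .
$$
The left side tends to zero as $j\to\infty$, so the concatenated control is admissible. Its solution is continuous on $[0,T]$ with values in $L^2(\Om)^2$. Hence $y(T)=0$ and $z(T)=Z(0,0)=0$.
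\Fin

\section{An approximate controllability property}\label{S4}

In this section we assume \eqref{asym}. We treat simultaneously system \eqref{sysE} and, under \eqref{cP}, system \eqref{sysP}. Without control, both reduce to the equation in $X$
\begin{equation}\label{free}
y_t-\Delta y=\Nc(y):=F_0(y)+\Rc(y),\qquad\Rc(y):=F_1(y,Z(y,0)).
\end{equation}
By Lemma \ref{LA1}, $\Rc:X\to X$ is globally Lipschitz.

For $u_0,u_1\in X$, let $\Tc(u_0,u_1)\in[0,\infty]$ be the infimum of the numbers $t>0$ with the following property: for every $\eps>0$, some admissible control drives $u_0$, in a time $t'\le t$, to a state at distance less than $\eps$ from $u_1$ in $X$.

By definition, $\Tc(u_0,\cdot)$ is lower semicontinuous. Concatenation of controls and continuous dependence on the initial state give
$$
\Tc(u_0,u_2)\le\Tc(u_0,u_1)+\Tc(u_1,u_2).
$$
Consequently,
$$
\Kc=\{g\in X:\ \Tc(u,u+rg)=0\ \ \forall u\in X,\ \forall r\ge0\}
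$$
is a closed convex cone, and $\Ec=\Kc\cap(-\Kc)$ is a closed subspace of $X$. Our goal is the following.

\begin{theorem}\label{Tapp}
{\rm(i)} Under {\rm(H2)}, one has $\Tc(u_0,u_1)=0$ for all $u_0,u_1\in X$.

\noindent{\rm(ii)} Under {\rm(H3)}, one has $\Tc(u_0,0)=0$ for all $u_0\in X$.
\end{theorem}

Let $G=(-\Delta-d)^{-1}$, with Dirichlet conditions, and
$$
\Hc=\{Gw:\ w\in C_c^\infty(\Og),\ w\ge0,\ w\not\equiv0\}.
$$
Since $d<\mu_1$, the maximum principle and Hopf's lemma show that each $h\in\Hc$ satisfies
\begin{equation}\label{hopf}
C_h^{-1}\dist(x,\Gamma)\le h(x)\le C_h\dist(x,\Gamma).
\end{equation}

\begin{lemma}\label{Limp}
One has $\Hc\subset\Ec$.
\end{lemma}

\Pf As $b\neq0$, it suffices to show that $\Tc(u_0,u_0+bGw_0)=0$ for all $u_0\in X$ and $w_0\in C_c^\infty(\Og)$. Take $0\le\theta\in C_c^\infty(0,1)$ with integral $1$. Consider \eqref{sysE} on $[0,1/\lambda]$, with $y^0=u_0$ and $w=\lambda\theta(\lambda t)w_0$.

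Let $M=\|u_0\|_\infty+\|bGw_0\|_\infty+1$. As long as $\|y\|_\infty\le M$, Lemma \ref{LA1} gives $\|z\|_\infty\le C\lambda$. By \eqref{asym}, we then have, uniformly as $\lambda\to\infty$,
$$
z-Gw=G\big(f(y,z)-dz\big)=o(\lambda),\qquad F(y,z)=\lambda\theta(\lambda t)\,bGw_0+o(\lambda).
$$
Duhamel's formula shows that, for large $\lambda$, the bound $\|y\|_\infty<M$ persists up to $t=1/\lambda$, and that $y(1/\lambda)\to u_0+bGw_0$ in $X$. This settles the case of \eqref{sysE}.

For \eqref{sysP}, fix $\lambda$ and define $k$ from this trajectory by \eqref{defk}. Then $k$ is continuous, with compact support in $\Og\times(0,1/\lambda)$, so its mollifications $k^\delta$ converge to it uniformly. For small $\delta$, the solution to \eqref{aux} with $v=0$ thus exists on $[0,1/\lambda]$, and it converges uniformly to $y$. Finally, $(\tilde y+k^\delta,\tilde z)$ solves \eqref{sysP} with the admissible control \eqref{newv}.
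\Fin

The next lemma describes the effect of fast oscillations. Since they have zero mean, no regularity of the direction $g$ is needed.

\begin{lemma}\label{Lav}
Let $g\in\Ec$ and $\gamma\in\R$. Let $\nu$ be a compactly supported probability measure on $\R$ with $\int\lambda\,d\nu(\lambda)=0$. If $u\in C^0([0,t_0];X)$ is a mild solution to
\begin{equation}\label{aver}
u_t-\Delta u=\int\Nc(u+\lambda g)\,d\nu(\lambda)+\gamma g,
\end{equation}
then $\Tc(u(0),u(t_0))\le t_0$.
\end{lemma}

\Pf We truncate $F_0$ outside $[-M,M]$, where $M=\|u\|_\infty+\|g\|_\infty\max_{\operatorname{supp}\nu}|\lambda|+2$, so that $\Nc$ becomes globally Lipschitz. The trajectories constructed below eventually take values in $[-M,M]$, so this is harmless. We may also assume that $\nu$ has finite support. For this, split $\R$ into small intervals, concentrate the mass of each one at its barycenter, and use Gronwall's lemma and the lower semicontinuity of $\Tc$.

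Let $\rho$ be a $1$-periodic right-continuous step function with distribution $\nu$ on $[0,1)$. Put $\rho_n(t)=\rho(nt)$. Put also $\beta_n(t)=\rho_n(t)+\gamma\lfloor nt\rfloor/n$ for $t\ge0$ and $\beta_n(0^-)=0$. Define $y_n$ by
$$
y_n(t)=S(t)u(0)+\int_0^tS(t-s)\Nc(y_n(s))\,ds+\int_{[0,t]}S(t-s)g\,d\beta_n(s).
$$
This path consists of finitely many arcs of solutions to \eqref{free}, separated by jumps in $\R g\subset\Ec$. Therefore $u_n=y_n-\rho_ng$ satisfies $\Tc(u(0),u_n(t_0))\le t_0$ as soon as $|y_n|\le M$. It remains to see that $u_n\to u$ uniformly.

We use an elementary fact. If $\vartheta$ is bounded and $1$-periodic, and $H$ is continuous on $\{0\le s\le t\le t_0\}$ with values in $X$, then
\begin{equation}\label{RL}
\int_0^t\vartheta(ns)H(t,s)\,ds\to\Big(\int_0^1\vartheta\Big)\int_0^tH(t,s)\,ds\quad\text{uniformly in }t .
\end{equation}

The second summand of $\beta_n$ produces Riemann sums, which converge uniformly to $\gamma\int_0^tS(t-s)g\,ds$. The first one produces a term that we write $\rho_n(t)g+E_n(t)g$, where $E_n(t)$ is a bounded operator on $X$. For $\phi$ in the domain of $\Delta$ in $X$, an integration by parts gives
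$$
E_n(t)\phi=\int_0^t\rho_n(s)\,\Delta S(t-s)\phi\,ds .
$$
This tends to zero uniformly, by \eqref{RL}.

Let us check that the $E_n(t)$ are uniformly bounded. On $[(t-1/n)^+,t]$, the function $\rho_n$ has a bounded number of steps, and each one contributes a bounded multiple of $S(t_1)\phi-S(t_2)\phi$ for some $t_1,t_2\ge0$. On the rest of $[0,t]$, we integrate by parts. Since $|\int_0^s\rho_n|\le C/n$, estimate \eqref{anal} bounds this contribution by
$$
\frac Cn\Big(n+\int_{1/n}^{\infty}r^{-2}\,dr\Big)\|\phi\|_\infty\le C\|\phi\|_\infty .
$$
By density, $E_n(t)g\to0$ uniformly in $t$. We have thus proved that
$$
u_n(t)=S(t)u(0)+\int_0^tS(t-s)\big[\Nc(u_n+\rho_ng)+\gamma g\big]\,ds+o(1).
$$
By \eqref{RL}, applied to the indicator functions of the level sets of $\rho$, the same relation holds with $u$ in place of $u_n$. Gronwall's lemma concludes the proof.
\Fin

\begin{lemma}\label{Lrec}
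Let $g\in\Ec$ and $\phi\in X$. Assume that there are non-zero, compactly supported, positive measures $\nu_n$ on $\R$ and numbers $\gamma_n$ such that
$$
\int(1+|\lambda|)\,d\nu_n\to0,\qquad\int F_0(u+\lambda g)\,d\nu_n(\lambda)+\gamma_ng\to\phi\ \text{ in }X,
$$
uniformly for $u$ in bounded subsets of $X$. Then $\phi\in\Kc$.
\end{lemma}

\Pf Adding to $\nu_n$ the mass $|\int\lambda\,d\nu_n|$ at one of the points $\pm1$, we may assume that $\int\lambda\,d\nu_n=0$. This preserves the hypotheses. Since $\Rc$ has linear growth, we may also replace $F_0$ by $\Nc$ in the second one.

Let $t_n=\nu_n(\R)$, so that $t_n\to0$. Given $u_0\in X$ and $r>0$, consider the solution $u_n$ to \eqref{aver} with $\nu=\nu_n/t_n$, $\gamma=\gamma_n/t_n$ and $u_n(0)=u_0$. On bounded sets, the right side of \eqref{aver} is $t_n^{-1}(\phi+o(1))$. By Duhamel's formula, for large $n$ we have $\|u_n\|_\infty\le\|u_0\|_\infty+r\|\phi\|_\infty+1$ up to the time $rt_n$, and $u_n(rt_n)\to u_0+r\phi$. Lemma \ref{Lav} and lower semicontinuity give $\Tc(u_0,u_0+r\phi)=0$.
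\Fin

Under (H2), we define, for $a\ge0$,
$$
\Phi(a)=a^p\ \text{ if }p>1,\qquad\Phi(a)=a\log a\ \text{ if }p=1\quad(\Phi(0)=0).
$$

\begin{lemma}\label{Lphi}
Assume {\rm(H2)}. If $g\in\Ec$ and $g\ge0$, then $\Phi(g)\in\Ec$.
\end{lemma}

\Pf For $c>0$, $\Phi(cg)$ is a linear combination of $\Phi(g)$ and $g$. So we may assume that $0\le g\le1$. Let $\varsigma=\pm1$ be the sign of $F_0$ near $+\infty$. We will find positive measures $\nu_\eps$ on $[1,\infty)$ and numbers $\gamma_\eps$ such that, as $\eps\to0$,
\begin{equation}\label{goal}
\int\lambda\,d\nu_\eps\to0,\qquad\int F_0(u+\lambda a)\,d\nu_\eps(\lambda)+\gamma_\eps a\to\varsigma\,\Phi(a),
\end{equation}
uniformly for $|u|\le M$ and $0\le a\le1$, for each $M$.

Let us first see that this is enough. The densities of the $\nu_\eps$ will be $O(\lambda^{-p-1-\eps})$ at infinity, while $|F_0(s)|\le C_\eps(1+|s|)^{p+\eps/2}$. We can thus cut off their tails without affecting \eqref{goal}, and Lemma \ref{Lrec} gives $\varsigma\Phi(g)\in\Kc$. The function $s\mapsto F_0(-s)$ satisfies the same hypotheses, with $-\varsigma$ in place of $\varsigma$. Its measures, reflected to $(-\infty,-1]$, give $-\varsigma\Phi(g)\in\Kc$.

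To prove \eqref{goal}, we may assume that $\varsigma=1$. For a positive weight $\omega=\omega_\eps$, chosen below with $\int_1^\infty\omega\le C$, put
$$
A_\eps=\int_1^\infty F_0(\lambda)\,\omega(\lambda)\,d\lambda,\qquad I_\eps(u,a)=\int_1^\infty F_0(u+\lambda a)\,\omega(\lambda)\,d\lambda .
$$
Let $r_0\ge2M+2$ be such that $F_0>0$ on $[r_0/2,\infty)$. By continuity, it suffices to consider $a>0$. Splitting the integral at $\lambda=r_0/a$, we get
\begin{equation}\label{split}
I_\eps(u,a)=\int_{r_0+u}^\infty F_0(s)\,\frac1a\,\omega\Big(\frac{s-u}a\Big)\,ds+O(1).
\end{equation}
Here and below, $O(1)$ may depend on $M$ and $r_0$, but not on $\eps$, $u$ or $a$. Also, $\int_{r_0+u}^\infty F_0\,\omega=A_\eps+O(1)$.

\medskip\noindent{\sc Case $p>1$.}
We borrow Patterson's device \cite{Pa} of forcing divergence at the critical exponent by an almost constant factor. For $\eps<\min(1,(p-1)/2)$, take
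$$
\omega(\lambda)=\lambda^{-p-1}\min(\lambda^\eps,\Lambda^{2\eps}\lambda^{-\eps}).
$$
Then $\int_1^\infty\lambda\,\omega\le2/(p-1)$ and $A_\eps$ is finite. Since $F_0(\lambda)\ge\lambda^{p-\eps}$ for large $\lambda$, we can choose $\Lambda=\Lambda(\eps)$ so large that $A_\eps\ge1/\eps$.

The logarithm of $\lambda^{p+1}\omega(\lambda)$ is an $\eps$-Lipschitz function of $\log\lambda$. Hence, for $s\ge r_0+u$,
$$
a^{p+\eps}\Big(1-\frac M{r_0}\Big)^{p+2}\le\frac{\omega((s-u)/a)}{a\,\omega(s)}\le a^{p-\eps}\Big(1-\frac M{r_0}\Big)^{-p-2}.
$$
We insert these bounds in \eqref{split}, where the integrand is positive. Letting first $\eps\to0$ and then $r_0\to\infty$, we see that $I_\eps/A_\eps\to a^p$ uniformly. So \eqref{goal} holds with $d\nu_\eps=A_\eps^{-1}\omega\,d\lambda$ and $\gamma_\eps=0$.

\medskip\noindent{\sc Case $p=1$.}
Take $\omega(\lambda)=\lambda^{-2-\eps}$, with $\eps<1$. Then $A_\eps$ is finite. Since $F_0(\lambda)/(\lambda\log\lambda)\to+\infty$ and $\int_1^\infty\lambda^{-1-\eps}\log\lambda\,d\lambda=\eps^{-2}$, we have $\eps^2A_\eps\to+\infty$.

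In \eqref{split}, one has $F_0(s)\le Cs^{3/2}$ and $(s-u)^{-2-\eps}-s^{-2-\eps}=O(s^{-3})$. Therefore $I_\eps=a^{1+\eps}A_\eps+O(1)$. Let $d\nu_\eps=(\eps A_\eps)^{-1}\omega\,d\lambda$ and $\gamma_\eps=-1/\eps$. Then $\int\lambda\,d\nu_\eps=1/(\eps^2A_\eps)\to0$, and
$$
\frac{I_\eps(u,a)}{\eps A_\eps}-\frac a\eps=\frac{a^{1+\eps}-a}{\eps}+o(1)\to a\log a
$$
uniformly. This is \eqref{goal}.
\Fin

\begin{lemma}\label{Lsep}
If $N\ge2$, or if $N=1$ and $d\le\mu_1/4$, then $\Hc$ separates the points of $\Om$.
\end{lemma}

\Pf Let $x_1\neq x_2$. The form $w\mapsto Gw(x_1)-Gw(x_2)$ is continuous on $L^{N+1}(\Om)$. So it is represented by an integrable function $\psi$, which satisfies $-\Delta\psi-d\psi=\delta_{x_1}-\delta_{x_2}$. If $\Hc$ does not separate $x_1$ and $x_2$, then $\psi=0$ a.e.\ in $\Og$.

If $N\ge2$, $\psi$ is analytic in the connected set $\Om\setminus\{x_1,x_2\}$. Hence $\psi=0$ a.e.\ in $\Om$, which contradicts its equation.

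If $\Om=(0,\ell)$, let $\omega''+d\omega=0$, $\omega(0)=0$ and $\omega'(0)=1$. The kernel of $G$ is
$$
\omega(\min(x,\xi))\,\omega(\ell-\max(x,\xi))/\omega(\ell).
$$
As $d\le\pi^2/(4\ell^2)$, the function $\omega$ is strictly increasing on $[0,\ell]$. For $x_1<x_2$, it follows that $\psi>0$ on $(0,x_1]$ and $\psi<0$ on $[x_2,\ell)$. On $[x_1,x_2]$, $\psi$ is a non-trivial solution to $\psi''+d\psi=0$. So it vanishes on no interval, which is again a contradiction.
\Fin

\noindent{\sc Proof of Theorem \ref{Tapp}:}
(i) We must show that $\Ec=X$. Let $m$ be a finite signed measure on $\Om$ that annihilates $\Ec$. Fix $h_0\in\Hc$, and let $\Pi=h_1\cdots h_n$ be any finite product of elements of $\Hc$. For $h\in\Hc$, $0\le g\in\Ec$ and $\eps>0$, Lemmas \ref{Limp} and \ref{Lphi} give
\begin{equation}\label{quot}
\frac{\Phi(h+\eps g)-\Phi(h)}{\eps}\in\Ec .
\end{equation}

If $p>1$, these quotients converge uniformly to $p\,h^{p-1}g$. By induction, $h_0\Pi^{p-1}\in\Ec$, and so $\int h_0\Pi^{p-1}\,dm=0$.

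If $p=1$, we normalize the elements of $\Hc$ under consideration to be at most $1$. Since $\Phi$ is convex, the quotients \eqref{quot} converge monotonically to $g(1+\log h)$. When $g\log h\in X$, the convergence is uniform by Dini's theorem, and thus $g|\log h|\in\Ec$. In view of \eqref{hopf}, we can iterate this, starting from $g=h_0$. We obtain $h_0(\log\Pi)^j\in\Ec$ for all $j\ge0$. By \eqref{hopf} again, the function
$$
\alpha\mapsto\int_\Om h_0\,\Pi^\alpha\,dm
$$
is holomorphic for $\operatorname{Re}\alpha>-1/n$. It vanishes at $0$ together with all its derivatives. Therefore $\int h_0\Pi\,dm=0$.

In both cases, the measure $h_0m$ annihilates the linear span of the functions $\Pi^\alpha$, for one fixed $\alpha>0$. This span is a subalgebra of $X$. It vanishes at no point of $\Om$ and, by Lemma \ref{Lsep}, it separates points. It is dense by the Stone--Weierstrass theorem. Hence $m=0$ and $\Ec=X$.

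\medskip
(ii) Fix $h\in\Hc$ and $A\ge1$. By (H3), there is $B\ge0$ such that $F_0(s)\le Bs-As^2$ for $s\ge0$. As $F_0$ is odd, we have for $a,u>0$
\begin{equation}\label{damp}
\frac1{2a}\int_{-a}^aF_0(u+r)\,dr=\frac1{2a}\int_{|a-u|}^{a+u}F_0(s)\,ds\le(B-Aa)\,u .
\end{equation}
Indeed, on the last interval, $\int s\,ds=2au$ and $\int s^2\,ds\ge\max(a,u)\int s\,ds$. Notice also that the left side of \eqref{damp} is odd in $u$.

Let $u$ solve \eqref{aver} with $u(0)=u_0$, $g=h$, $\gamma=0$ and $\nu$ the uniform probability on $[-\Lambda,\Lambda]$. By Lemma \ref{LA1} and \eqref{hopf}, we have pointwise
$$
|\Rc(u+\lambda h)|\le C_1(|u|+\Lambda h)\qquad\text{if }|\lambda|\le\Lambda\text{ and }\|u\|_\infty\le\Lambda,
$$
where $C_1$ is independent of $A$ and $\Lambda$. As long as $\|u\|_\infty\le\Lambda$, Kato's inequality and \eqref{damp} give
$$
|u|_t-\Delta|u|\le(B+C_1-A\Lambda h)|u|+C_1\Lambda h .
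$$
By comparison,
$$
|u|\le e^{(B+C_1)t}\,(C_1/A+q),
$$
where $q_t-\Delta q+A\Lambda hq=0$, $q=0$ on $\Gamma$ and $q(0)=|u_0|$. In particular, for large $\Lambda$, $u$ exists and satisfies this bound up to $t=1/\Lambda$. After rescaling time, Duhamel's formula and Gronwall's lemma show that $q(1/\Lambda)\to e^{-Ah}|u_0|$ in $X$. Therefore
$$
\limsup_{\Lambda\to\infty}\|u(1/\Lambda)\|_\infty\le C_1/A+\|e^{-Ah}u_0\|_\infty .
$$
The right side tends to zero as $A\to\infty$, because $u_0$ vanishes on $\Gamma$. By Lemma \ref{Lav}, $\Tc(u_0,u(1/\Lambda))\le1/\Lambda$. Hence $\Tc(u_0,0)=0$.
\Fin

\section{The null controllability of the superlinear systems}\label{S5}

\noindent{\sc Proof of Theorems \ref{T1} and \ref{T2}:}
The argument is the same for both systems. A solution that has reached zero stays there without control, so it suffices to reach zero at some time not larger than $T$.

If $F_0$ has a global Lipschitz constant $L\ge1$, we apply Theorem \ref{Tlip} on an interval of length $\min(T,L^{-2/3})$. This proves the last assertion of each theorem.

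In general, for $M\ge1$, let $F_0^M$ be equal to $F_0$ on $[-M,M]$ and extended continuously by constants. Let $L_M$ be the maximum of $1$ and its Lipschitz constant, and let $T_M=\min(T/2,L_M^{-2/3})$. By Theorem \ref{Tlip} and Lemma \ref{LA2}, the system with $F_0^M$ can be driven from any $y^0\in L^\infty(\Om)$ to zero in time $T_M$, with
\begin{equation}\label{supb}
\|y\|_\infty\le e^{C/T_M}\|y^0\|_\infty ,
\end{equation}
where $C$ does not depend on $M$. If the right side is at most $M$, this trajectory solves the original system.

Under (H1), we have $L_M=o(\log^{3/2}M)$ and so $1/T_M=o(\log M)$. The right side of \eqref{supb} is then at most $M$ for large $M$. This choice of a short control time is the one behind \cite{FCZ}.

Under (H2) or (H3), we use \eqref{supb} with $M=1$. It shows that every state with supremum norm at most $\eps_0=e^{-C/T_1}$ can be driven to zero in time $T_1\le T/2$. Given $y^0\in L^\infty(\Om)$, we first let the system evolve freely for a short time $t_1<T/4$, so that $y(t_1)\in X$. By Theorem \ref{Tapp}, an admissible control then leads, in a time less than $T/4$, to a state of supremum norm less than $\eps_0$. We conclude by concatenating the three controls.
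\Fin

\noindent{\sc Proof of Theorem \ref{T3}:}
By Theorem \ref{Tapp}(i), an admissible control drives $0$ to a state at distance less than $\eps$ from $y^1$, in some time $t'<T/2$. We drive $y^0$ to zero at time $T/2$, stay at zero until $T-t'$, and then use this control.
\Fin

\section{Some counterexamples}\label{S6}

We recalled in Section \ref{S1} that the condition $b\ne0$ cannot be removed from (H2) or (H3) in Theorem \ref{T1}. We now show that \eqref{cP} and \eqref{cE} cannot be weakened to $|\partial_yf|\ge c_0$ and $|\partial_zF|\ge c_0$, even for Lipschitz nonlinearities. We also show that the bound $\mu_1/4$ is optimal in Theorem \ref{T3}.

\begin{proposition}
{\rm(i)} Let $\Om\setminus\overline\Og\ne\emptyset$, $F=bz$ and $f=|y|$. If $b$ is large enough, \eqref{sysP} is not null-controllable at any time.

\noindent{\rm(ii)} If $F=|z|$ and $f=0$, then \eqref{sysE} is not null-controllable at any time.

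\noindent{\rm(iii)} Let $N=1$, $F=-y^3+z$ and $f=dz$, with $\mu_1/4<d<\mu_1$. For a suitable $\Og$, the conclusion of Theorem \ref{T3} fails for \eqref{sysE} at every time.
\end{proposition}

\Pf (i) Take $0\le\varphi\in C_c^\infty(\Om\setminus\overline\Og)$, $\varphi\not\equiv0$, and $\psi=(-\Delta)^{-1}\varphi$. As $\psi>0$ in $\Om$, we have $b\psi\ge|\Delta\varphi|$ for large $b$. Then, for every control,
$$
\frac d{dt}(y,\varphi)=(y,\Delta\varphi)+b\,(|y|,\psi)\ge0 .
$$
So $y^0=\varphi$ cannot be driven to zero.

(ii) For every control, $y(t)\ge S(t)y^0$, and this is positive if $y^0$ is positive.

(iii) Let $\Om=(0,\ell)$ and $x^*=\pi/(2\sqrt d)\in(\ell/2,\ell)$. Take $0<r<\ell-x^*$, $\Og=(x^*+r,\ell)$ and $y^0=0$. On $(0,x^*+r)$, $z(\cdot\,,t)$ is a multiple of $\sin(\sqrt d\,x)$, which is symmetric about $x^*$. Hence $q(x,t)=y(x^*+x,t)-y(x^*-x,t)$ satisfies
$$
|q|_t-|q|_{xx}+\tfrac14|q|^3\le0\qquad\text{for }|x|<r .
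$$
The function $6r/(r^2-x^2)$ is a supersolution that blows up at $\pm r$. It therefore bounds $|q|$ for all times and all controls, and the reachable states are not dense in $X$.
\Fin

We do not know whether the restriction $d\le\mu_1/4$ is needed for null controllability.

\section{Appendix A: Some technical results}\label{S7}

We gather here the standard facts about well-posedness that were used above.

\begin{lemma}\label{LA1}
For $y,w\in L^2(\Om)$, the equation $-\Delta z=f(y,z)+w$ has a unique solution $z=Z(y,w)\in H^2(\Om)\cap H^1_0(\Om)$, and $Z(0,0)=0$. If $z_i=Z(y_i,w_i)$, then
$$
\|z_1-z_2\|_{H^1_0}\le C\left(\|y_1-y_2\|+\|w_1-w_2\|_{H^{-1}}\right).
$$
If the $y_i$ and $w_i$ are bounded, then $z_i\in X$ and
$$
|z_1(x)-z_2(x)|\le C\left(\|y_1-y_2\|_\infty+\|w_1-w_2\|_\infty\right)\dist(x,\Gamma).
$$
The constants depend only on $\Om$, $\mu$ and the Lipschitz constant of $f$.
\end{lemma}

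\Pf The operator $z\mapsto-\Delta z-f(y,z)$ is Lipschitz from $H_0^1(\Om)$ into $H^{-1}(\Om)$. It is strongly monotone, with constant $1-\mu^+/\mu_1$. This gives existence, uniqueness and the first estimate. Next,
$$
|\Delta(z_1-z_2)|\le C\left(|z_1-z_2|+|y_1-y_2|+|w_1-w_2|\right).
$$
Starting from the first estimate, finitely many applications of the $W^{2,q}$ estimates and of the Sobolev embeddings bound $z_1-z_2$ in $C^1(\overline\Om)$. The second estimate follows.
\Fin

The operators $S(t)$ are contractions in $L^2(\Om)$ and $L^\infty(\Om)$, and they map $L^\infty(\Om)$ into $X$ for $t>0$. On $X$ they form a strongly continuous analytic semigroup; see \cite[Chapter~3]{Lu}. In particular, on bounded time intervals,
\begin{equation}\label{anal}
\|\Delta^jS(t)\phi\|_\infty\le Ct^{-j}\|\phi\|_\infty,\qquad j=1,2,\quad\phi\in X .
\end{equation}

System \eqref{sys2}, which contains \eqref{sysP} and \eqref{sysE}, is equivalent to
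\begin{equation}\label{mild}
y(t)=S(t)y^0+\Du\big[F(y,Z(y,w))+v\big](t),\qquad z=Z(y,w).
\end{equation}
Lemma \ref{LA1}, the contraction principle and Gronwall's lemma have the following usual consequences.

\begin{itemize}
\item If $F_0$ is globally Lipschitz and $y^0$, $v$, $w$ are square integrable, there is a unique global solution, and $y$ is continuous in time with values in $L^2(\Om)$.

\item If $F_0$ is locally Lipschitz and $y^0$, $v$, $w$ are bounded, there is a unique maximal solution. It can be continued as long as $y$ stays bounded. The function $y$ is continuous with values in $L^2(\Om)$, and with values in $X$ for $t>0$ (for $t\ge0$ if $y^0\in X$).

\item A bounded solution on a compact time interval persists, and varies continuously in the supremum norm, under small uniform perturbations of the data.
\end{itemize}

For admissible controls, $z$ is then continuous with values in $H^1_0(\Om)$. The same statements apply to the auxiliary problems in Sections \ref{S3} and \ref{S4}.

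\begin{lemma}\label{LA2}
Assume \eqref{lip}. Let $y_1$ and $y_2$ solve \eqref{sys2} with data $(y_i^0,v_i,w_i)$. Then
$$
\sup_t\|y_1-y_2\|\le e^{C/\tau}\Big(\|y_1^0-y_2^0\|+\sup_t\|\Du(v_1-v_2)\|+\|w_1-w_2\|_{L^2(0,\tau;H^{-1})}\Big).
$$
For bounded data, one also has
$$
\|y_1\|_\infty\le e^{C/\tau}\left(\|y^0_1\|_\infty+\|v_1\|_\infty+\|w_1\|_\infty\right).
$$
The constant $C$ is independent of $\tau$ and $F_0$.
\end{lemma}

\Pf By Lemma \ref{LA1}, at almost every time,
$$
\|F(y_1,z_1)-F(y_2,z_2)\|\le(\tau^{-3/2}+C)\|y_1-y_2\|+C\|w_1-w_2\|_{H^{-1}}
$$
and
$$
\|F(y_1,z_1)\|_\infty\le(\tau^{-3/2}+C)\|y_1\|_\infty+C\|w_1\|_\infty .
$$
We insert these bounds in \eqref{mild} and use Gronwall's lemma, noting that $\tau(\tau^{-3/2}+C)\le C/\tau$.
\Fin

{\footnotesize
\begin{thebibliography}{99}

\bibitem{AS} A. Agrachev, A. Sarychev, Navier--Stokes equations: controllability by means of low modes forcing, J. Math. Fluid Mech. 7 (2005), 108--152.

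\bibitem{AT} S. Ani\c{t}a, D. Tataru, Null controllability for the dissipative semilinear heat equation, Appl. Math. Optim. 46 (2002), 97--105.

\bibitem{Bapu} M. M. Bapu, Local null controllability of a parabolic-elliptic chemotaxis system by a Neumann boundary control, arXiv:2611.02621.

\bibitem{BH} K. Bhandari, V. Hern\'andez-Santamar\'{\i}a, Controllability issues for parabolic-elliptic systems involving nonlocal couplings, arXiv:2312.03432.

\bibitem{BDP} R. Buffe, A. Duca, H. Parada, Saturation on compact manifolds via Stone-Weierstrass type theorem, and forced nonlinear PDEs, arXiv:2610.29914.

\bibitem{CGP} F. W. Chaves-Silva, S. Guerrero, J.-P. Puel, Controllability of fast diffusion coupled parabolic systems, Math. Control Relat. Fields 4 (2014), 465--479.

\bibitem{CEM} S.-E. Chorfi, F. Et-tahri, L. Maniar, Null controllability of the semilinear heat equation at the critical logarithmic growth, arXiv:2612.49259.

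\bibitem{CL} J.-M. Coron, P. Lissy, Local null controllability of the three-dimensional Navier--Stokes system with a distributed control having two vanishing components, Invent. Math. 198 (2014), 833--880.

\bibitem{ELM} S. Ervedoza, J. Lemoine, A. M\"unch, Exact controllability of semilinear heat equations through a constructive approach, Evol. Equ. Control Theory 12 (2023), 567--599.

\bibitem{FG} E. Fern\'andez-Cara, S. Guerrero, Global Carleman inequalities for parabolic systems and applications to controllability, SIAM J. Control Optim. 45 (2006), 1395--1446.

\bibitem{FLM} E. Fern\'andez-Cara, J. Limaco, S. B. de Menezes, Null controllability for a parabolic-elliptic coupled system, Bull. Braz. Math. Soc. 44 (2013), 285--308; arXiv:1204.3072.

\bibitem{FLM2} E. Fern\'andez-Cara, J. Limaco, S. B. de Menezes, Controlling linear and semilinear systems formed by one elliptic and two parabolic PDEs with one scalar control, ESAIM Control Optim. Calc. Var. 22 (2016), 1017--1039.

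\bibitem{FCZ} E. Fern\'andez-Cara, E. Zuazua, Null and approximate controllability for weakly blowing up semilinear heat equations, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 17 (2000), 583--616.

\bibitem{FI} A. V. Fursikov, O. Yu. Imanuvilov, Controllability of Evolution Equations, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{GHM} N. Glatt-Holtz, D. Herzog, J. Mattingly, Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations, Ann. PDE 4 (2018), Paper 16.

\bibitem{GP} M. Gonz\'alez-Burgos, R. P\'erez-Garc\'{\i}a, Controllability results for some nonlinear coupled parabolic systems by one control force, Asymptot. Anal. 46 (2006), 123--162.

\bibitem{HL} V. Hern\'andez-Santamar\'{\i}a, K. Le Balc'h, Local null-controllability of a nonlocal semilinear heat equation, arXiv:1912.08710.

\bibitem{JK} V. Jurdjevic, I. Kupka, Polynomial control systems, Math. Ann. 272 (1985), 361--368.

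\bibitem{LB} K. Le Balc'h, Small-time global null-controllability of slightly superlinear heat equations beyond the $3/2$-barrier, arXiv:2612.28706.

\bibitem{LR} G. Lebeau, L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, Comm. Partial Differential Equations 20 (1995), 335--356.

\bibitem{LW} L\"u and Wang, Small-time global exact controllability to trajectories for the one-dimensional cubic heat equation, arXiv:2612.36364.

\bibitem{Lu} A. Lunardi, Analytic Semigroups and Optimal Regularity in Parabolic Problems, Birkh\"auser, Basel, 1995.

\bibitem{Mi} L. Miller, A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups, Discrete Contin. Dyn. Syst. Ser. B 14 (2010), 1465--1485.

\bibitem{Ne} V. Nersesyan, Approximate controllability of nonlinear parabolic PDEs in arbitrary space dimension, Math. Control Relat. Fields 11 (2021), 237--251; arXiv:1901.04890.

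\bibitem{Pa} S. J. Patterson, The limit set of a Fuchsian group, Acta Math. 136 (1976), 241--273.

\bibitem{PL} L. Prouv\'ee, J. L\'{\i}maco, Local null controllability for a parabolic-elliptic system with local and nonlocal nonlinearities, Electron. J. Qual. Theory Differ. Equ. 2019, No. 74, 1--31.

\end{thebibliography}
}

\end{document}
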